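# Asymptotic Normality of Adaptive Weighting via Coupling with a Non-Adaptive Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhan, Hadad, Hirshberg and Athey (2021) showed how to obtain confidence intervals for a policy's value from contextual bandit data. They average doubly robust scores with variance-stabilizing weights, which may depend on the context, and prove that the resulting $t$-statistic is asymptotically normal. Their proof applies the martingale central limit theorem three times and analyzes the variance estimators term by term.

We give one short proof of both their contextual and non-contextual theorems. A coupling with a non-adaptive experiment makes the weighted scores close in mean square to independent variables. This single estimate controls both the numerator and the denominator of the $t$-statistic, and Lyapunov's central limit theorem completes the argument. The proof does not use the pairwise stability or $L_1$ conditions of the original contextual theorem.

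## 1 Introduction

A clinic or an online platform that has run a bandit experiment often wants to know how a different treatment policy would have performed. Doubly robust scores give an unbiased answer (Dudík et al., 2011). Inference is harder, because the scores are dependent and their variances grow when the bandit abandons treatments that the target policy uses.

Zhan et al. (2021) address this by weighting each score by the inverse square root of a variance proxy, either averaged over contexts or evaluated at the observed context. They prove asymptotic normality when the inverse assignment probabilities are *stable*, meaning close in ratio to their expectations. For contextual weights, they first prove a martingale central limit theorem for each context. They then prove another for the sum over contexts, using stability of products of inverse probabilities. Finally, they show that four families of terms in the variance estimator converge. The following example suggests a shorter route.

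**Example 1.** Two experiments assign a treatment with probabilities $e$ and $\bar e$, using the same uniform variable $U$. Their importance weights satisfy
$$
\mathbb E\Big(\frac{\mathbb I\{U\le e\}}{e}-\frac{\mathbb I\{U\le \bar e\}}{\bar e}\Big)^2
=\frac1e+\frac1{\bar e}-\frac{2\min(e,\bar e)}{e\bar e}
=\Big|\frac1e-\frac1{\bar e}\Big|. \tag{1}
$$

The right side is what stability controls. A stable experiment should therefore have nearly the same stabilized scores as an experiment whose assignment probabilities were fixed in advance, and the latter has independent observations. Lemma 2 makes this precise. With it, we need no martingale central limit theorem, no convergence of conditional variances, and no calculation involving pairs of contexts.

Stabilizing weights were developed by Luedtke and van der Laan (2016) and Hadad et al. (2021). For contextual bandits, Bibaut et al. (2021) weight by estimated conditional standard deviations, and Guo and Xu (2026) study inverse-probability-weighted estimating equations under a stability condition on inverse propensities. These works use martingale limit theory and concern other estimators. We know of no proof of the contextual theorem besides the original, from which we retain the context-specific martingale differences and the consistency argument.

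The idea of comparing an adaptive experiment with a non-adaptive one is also not new. Building on Hahn et al. (2011), Li and Owen (2023) use it for a fixed number of batches whose propensities converge at a prescribed rate. Our construction is the classical maximal coupling (Lindvall, 1992). What we add is the observation that, by (1), this comparison suits stabilized scores even when propensities change every period, tend to zero, and stabilize at no specified rate.

## 2 Setting

In period $t$, an individual arrives with context $X_t\in\mathcal X$ and potential outcomes $Y_t(1),\dots,Y_t(K)$. The experimenter assigns treatment $W_t$ and records $Y_t=Y_t(W_t)$. Let $H_t$ denote the observations $(X_s,W_s,Y_s)$ with $s\le t$, and let $e_t(x,w)=\mathbb P(W_t=w\mid X_t=x,H_{t-1})$.

Write $P$ for the law of $X_t$. Write $\nu(x,w)$ for the law of $Y_t(w)$ given $X_t=x$, and $\mu(x,w)$ for its mean. The analyst has an estimate $\hat\mu_t$ of $\mu$ computed from $H_{t-1}$. We work under the assumptions of Zhan et al. (2021).

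**Assumption 1.**

- (a) The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d., and each is independent of $H_{t-1}$.
- (b) Given $(X_t,H_{t-1})$, the treatment $W_t$ is independent of $(Y_t(1),\dots,Y_t(K))$.
- (c) All assignment probabilities are positive.

**Assumption 2.** There are constants $C_0,C_1,C>0$ and $\alpha\in[0,1/2)$ such that:

- (a) each $\nu(x,w)$ has variance at least $C_0$ and fourth moment at most $C_1$;
- (b) $e_t(x,w)\ge Ct^{-\alpha}$ for all $t,x,w$;
- (c) $\mu$ and the $\hat\mu_t$ are uniformly bounded, and $\|\hat\mu_t-\mu_\infty\|_\infty\to0$ almost surely for a fixed function $\mu_\infty$.

We use Assumption 1 only through the following consequence. Given $H_{t-1}$, the next observation is generated by drawing in turn
$$
X_t\sim P,\qquad W_t\sim e_t(X_t,\cdot),\qquad Y_t\sim\nu(X_t,W_t). \tag{2}
$$

Fix any target policy $\pi$, which gives treatment $w$ in context $x$ with probability $\pi(x,w)$. The estimand is
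$$
Q=\int q\,dP,\qquad\text{where}\quad q(x)=\sum_w\pi(x,w)\mu(x,w).
$$
Sums over $t$ and $s$ run from $1$ to $T$, and $|\cdot|$ is the Euclidean norm. We write $a\lesssim b$ if $a\le cb$ for a nonrandom constant $c$ that does not depend on $t$, $T$ or $x$.

## 3 Doubly robust scores

The doubly robust score and its variance proxy are
$$
\Gamma_t=\sum_w\pi(X_t,w)\Big(\hat\mu_t(X_t,w)+\frac{\mathbb I\{W_t=w\}}{e_t(X_t,w)}\big(Y_t-\hat\mu_t(X_t,w)\big)\Big),
\qquad
v_t(x)=\sum_w\frac{\pi^2(x,w)}{e_t(x,w)}.
$$
We need only crude bounds on their size, which are proved in Appendix A.

**Proposition 1 (Moments).** *Under Assumptions 1 and 2, $1\le v_t\le t^\alpha/C$, and*
$$
\mathbb E[\Gamma_t\mid H_{t-1},X_t]=q(X_t),\qquad
\mathbb E[\Gamma_t^2\mid H_{t-1},X_t]\lesssim v_t(X_t),\qquad
\mathbb E[\Gamma_t^4\mid H_{t-1},X_t]\lesssim t^{2\alpha}v_t(X_t).
$$

## 4 Adaptive weighting

The non-contextual `StableVar` weights are $h_t=(\int v_t\,dP)^{-1/2}$. The corresponding estimates of value and variance are
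$$
\widehat Q_T^{NC}=\frac{\sum_th_t\Gamma_t}{\sum_th_t},\qquad
\widehat V_T^{NC}=\frac{\sum_th_t^2(\Gamma_t-\widehat Q_T^{NC})^2}{(\sum_th_t)^2}.
$$
Inference rests on the stability condition
$$
\sup_{x,w}\Big|\frac{e_t^{-1}(x,w)}{\mathbb E[e_t^{-1}(x,w)]}-1\Big|\to0\quad\text{almost surely}. \tag{3}
$$

**Theorem 1** (Zhan et al., 2021, Theorem 1). *Let Assumptions 1 and 2 hold, with $\mathcal X$ arbitrary. Then $\widehat Q_T^{NC}\xrightarrow{p}Q$. If (3) also holds, then*
$$
(\widehat Q_T^{NC}-Q)\big/(\widehat V_T^{NC})^{1/2}\xrightarrow{d}\mathcal N(0,1).
$$

## 5 Adaptive contextual weighting

The contextual `StableVar` weights are $h_t(x)=v_t(x)^{-1/2}$. With $S(x)=\sum_th_t(x)$, the estimates are
$$
\widehat Q_T^{C}=\sum_t\frac{h_t(X_t)}{S(X_t)}\Gamma_t,\qquad
\widehat V_T^{C}=\sum_t\Big(\frac{h_t(X_t)}{S(X_t)}\Gamma_t-\sum_s\frac{h_t(X_s)h_s(X_s)}{S(X_s)^2}\Gamma_s\Big)^2 .
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\mathcal X$ finite. Then $\widehat Q_T^{C}\xrightarrow{p}Q$. If (3) also holds, then*
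$$
(\widehat Q_T^{C}-Q)\big/(\widehat V_T^{C})^{1/2}\xrightarrow{d}\mathcal N(0,1).
$$

Appendix C proves Theorems 1 and 2 together. In place of (3), Theorem 2 of Zhan et al. (2021) assumes that, almost surely and in $L_1$,
$$
\sup_{x,w}\Big|\frac{\mathbb E[e_t^{-1}(x,w)]}{e_t^{-1}(x,w)}-1\Big|\to0
\quad\text{and}\quad
\sup_{x,x',w,w'}\Big|\frac{\mathbb E[e_t^{-1}(x,w)e_t^{-1}(x',w')]}{e_t^{-1}(x,w)e_t^{-1}(x',w')}-1\Big|\to0. \tag{4}
$$
The first almost sure limit is equivalent to (3), by taking reciprocals. The rest of (4) is not needed.

Zhan et al. describe the context space as "discrete". Their proof takes it to be finite, since the bound in their Appendix D.2.2 contains the factor $|\mathcal X|$. The next result shows that this reading is necessary. It is proved in Appendix D and plays no role in the proof of the theorems.

**Proposition 2 (Infinitely many contexts).** *On $\mathcal X=\{1,2,\dots\}$ there are two experiments satisfying Assumptions 1 and 2 such that:*

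- *(i) in the first, $\widehat Q_T^C\xrightarrow{p}\infty$;*
- *(ii) in the second, (4) holds and $(\widehat Q_T^{C}-Q)/(\widehat V_T^{C})^{1/2}\xrightarrow{p}\infty$.*

## 6 Discussion

Under stability, the $t$-statistic from a bandit experiment differs by $o_p(1)$ from a standardized sum of independent variables. Because the comparison is made score by score, the correlations between contexts carry over without being computed. This is why no pairwise condition arises.

Like the original theorems, ours do not cover inverse-variance (`MinVar`) weights or estimated non-contextual weights. Proposition 2 shows that contextual weighting on infinite context spaces requires either further assumptions or a different normalization.

## Appendix A. Proof of Proposition 1

The Cauchy–Schwarz inequality gives $1=(\sum_w\pi)^2\le v_t\sum_we_t=v_t$. The upper bound on $v_t$ follows from $\pi/e_t\le t^\alpha/C$.

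Now condition on $H_{t-1}$ and $X_t=x$, and suppress $x$. By (2), the term $\mathbb I\{W_t=w\}(Y_t-\hat\mu_t(w))/e_t(w)$ has mean $\mu(w)-\hat\mu_t(w)$, so $\Gamma_t$ has mean $q$. At most one of these terms is nonzero. Hence Assumptions 2(a) and 2(c) give, for $k=2,4$,
$$
\mathbb E[\Gamma_t^k\mid H_{t-1},X_t=x]\lesssim1+\sum_w\frac{\pi^k(w)}{e_t^{k-1}(w)}\lesssim t^{(k-2)\alpha}\,v_t . \tag{5}
$$
∎

## Appendix B. Auxiliary theorems

We use two textbook facts.

**Lyapunov's theorem** (Billingsley, 1995, Theorem 27.3). For each $T$, let $\xi_{T,1},\dots,\xi_{T,T}$ be independent with mean zero, and let $s_T^2=\sum_t\mathbb E\xi_{T,t}^2>0$. If $s_T^{-4}\sum_t\mathbb E\xi_{T,t}^4\to0$, then $\sum_t\xi_{T,t}/s_T\xrightarrow{d}\mathcal N(0,1)$.

**Orthogonality.** For a sequence $Z=(Z_t)$ of numbers or vectors, put $\|Z\|_T=(\sum_t|Z_t|^2)^{1/2}$. If the $Z_t$ are square-integrable martingale differences, then $\mathbb E|\sum_tZ_t|^2=\mathbb E\|Z\|_T^2$. By Markov's inequality,
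$$
\Big|\sum_tZ_t\Big|+\|Z\|_T=
\begin{cases}
O_p(\sqrt T)&\text{if }\sup_t\mathbb E|Z_t|^2<\infty,\\
o_p(\sqrt T)&\text{if }\mathbb E|Z_t|^2\to0.
\end{cases} \tag{6}
$$

## Appendix C. Limit theorems of adaptive weighting

For Theorem 1, let $J=1$ and $B_1=\mathcal X$. For Theorem 2, let $B_1,\dots,B_J$ be the singletons of positive probability. In both cases put $I_{tj}=\mathbb I\{X_t\in B_j\}$ and
$$
h_{tj}=\Big(\int_{B_j}v_t\,dP\Big)^{-1/2},\qquad S_j=\sum_th_{tj},\qquad
\theta_j=\int_{B_j}q\,dP,\qquad \hat\theta_j=\frac{1}{S_j}\sum_th_{tj}I_{tj}\Gamma_t.
$$
Proposition 1 gives $t^{-\alpha/2}\lesssim h_{tj}\lesssim1$. Define vectors $D_t,\widehat D_t\in\mathbb R^J$ by
$$
D_{tj}=h_{tj}(I_{tj}\Gamma_t-\theta_j),\qquad \widehat D_{tj}=h_{tj}(I_{tj}\Gamma_t-\hat\theta_j).
$$
The estimates $(\widehat Q,\widehat V)$ of either theorem then satisfy
$$
\widehat Q-Q=\sum_j(\hat\theta_j-\theta_j)=\sum_t\sum_j\frac{D_{tj}}{S_j},\qquad
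\widehat V=\sum_t\Big(\sum_j\frac{\widehat D_{tj}}{S_j}\Big)^2. \tag{7}
$$
For Theorem 1 this is immediate. For Theorem 2, note that $h_{tj}/S_j=h_t(x)/S(x)$ when $B_j=\{x\}$. Grouping by context turns $\widehat Q_T^C$ into $\sum_j\hat\theta_j$, and turns the sum over $s$ in $\widehat V_T^C$ into $\sum_jh_{tj}\hat\theta_j/S_j$.

We prove consistency in Step I, approximate the $D_t$ by independent vectors in Step II, and substitute those vectors into (7) in Step III.

### C.1 Step I: consistency

**Lemma 1.** *For every fixed $a\in\mathbb R^J$,*
$$
\mathbb E[D_t\mid H_{t-1}]=0,\qquad
\mathbb E[|D_t|^2\mid H_{t-1}]\lesssim1,\qquad
\mathbb E|D_t|^4\lesssim t^{2\alpha},\qquad
\mathbb E(a^\top D_t)^2\ge C_0|a|^2 .
$$

*Proof.* Integrate Proposition 1 over $B_j$. Given $H_{t-1}$, the variable $I_{tj}\Gamma_t$ has mean $\theta_j$, second moment $\lesssim h_{tj}^{-2}$, and fourth moment $\lesssim t^{2\alpha}h_{tj}^{-2}$. Since $h_{tj}\lesssim 1$, the first three claims follow.

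For the last claim, condition on $(H_{t-1},X_t,W_t)$ with $X_t\in B_j$. Then $a^\top D_t$ is affine in $Y_t$ with slope $a_jh_{tj}\pi(X_t,W_t)/e_t(X_t,W_t)$. Its conditional second moment is therefore at least $C_0$ times the squared slope. Averaging over $(X_t,W_t)$ gives the lower bound $C_0\sum_ja_j^2h_{tj}^2\int_{B_j}v_t\,dP=C_0|a|^2$. ∎

Since $S_j\gtrsim T^{1-\alpha/2}$, Lemma 1 and (6) give
$$
\hat\theta_j-\theta_j=\frac1{S_j}\sum_tD_{tj}=O_p\big(T^{(\alpha-1)/2}\big)=o_p(1). \tag{8}
$$
This proves consistency in both theorems. From now on, assume (3).

### C.2 Step II: coupling with a non-adaptive experiment

Fix one sample path on which (3) and Assumption 2(b) hold, and let $\bar e_t$ be the assignment probabilities along that path. These are nonrandom and satisfy Assumption 2(b). By (3), both $e_t^{-1}$ and $\bar e_t^{-1}$ are uniformly asymptotic to $\mathbb E[e_t^{-1}]$. Together with Assumption 2(c), this gives
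$$
\delta_t:=\|e_t/\bar e_t-1\|_\infty+\|\hat\mu_t-\mu_\infty\|_\infty\to0\quad\text{almost surely}.
$$

We attach a copy $(X_t,\bar W_t,\bar Y_t)$ to each observation, using auxiliary randomness that is independent of the experiment and across periods:

- With probability $\min\{1,\bar e_t(X_t,W_t)/e_t(X_t,W_t)\}$, *keep* the observation: set $(\bar W_t,\bar Y_t)=(W_t,Y_t)$.
- Otherwise *redraw* it: choose $\bar W_t$ with probabilities proportional to $(\bar e_t-e_t)_+(X_t,\cdot)$, and then draw $\bar Y_t\sim\nu(X_t,\bar W_t)$.

Let $\mathcal F_t$ be generated by $H_t$ and the auxiliary randomness through period $t$. Then (2) remains true given $\mathcal F_{t-1}$.

Given $(\mathcal F_{t-1},X_t)$, treatment $w$ is assigned and kept with probability $\min(e_t,\bar e_t)$. A redraw thus has probability $\sum_w(\bar e_t-e_t)_+$, and a redraw yielding $w$ has probability $(\bar e_t-e_t)_+$. So $\bar W_t=w$ has probability $\bar e_t(X_t,w)$, and in either case $\bar Y_t\sim\nu(X_t,w)$.

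In other words, given $\mathcal F_{t-1}$, the copy follows (2) with $\bar e_t$ in place of $e_t$. This conditional law is nonrandom, so *the copies are independent across periods*.

Define $\bar\Gamma_t,\bar h_{tj},\bar S_j,\bar D_t$ from the copies, using $(\bar e_t,\mu_\infty)$ in place of $(e_t,\hat\mu_t)$. The $\bar h_{tj}$ are nonrandom and the $\bar D_t$ are independent. Lemma 1 applies to $\bar D_t$, since its proof used only (2) and Assumption 2. Both $D_t$ and $\bar D_t$ are martingale differences for $(\mathcal F_t)$.

**Lemma 2.** $\mathbb E|D_t-\bar D_t|^2\to0$.

*Proof.* The definition of $\delta_t$ gives $|\bar e_t^{-1}-e_t^{-1}|\le\delta_te_t^{-1}$. Multiplying by $\pi^2$, summing over $w$ and integrating over $B_j$ gives $|\bar h_{tj}^{-2}-h_{tj}^{-2}|\le\delta_th_{tj}^{-2}$. Hence
$$
|h_{tj}/\bar h_{tj}-1|\le|h_{tj}^2/\bar h_{tj}^2-1|\le\delta_t. \tag{9}
$$

Write $\mathbb E'$ for expectation given $(\mathcal F_{t-1},X_t)$, and suppress the arguments $(X_t,w)$. Put $\rho_w=\mathbb I\{W_t=w\}/e_t$ and $\bar\rho_w=\mathbb I\{\bar W_t=w\}/\bar e_t$. Then
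$$
\Gamma_t-\bar\Gamma_t=\sum_w\pi\,\big[(1-\rho_w)(\hat\mu_t-\mu_\infty)+R_w\big],
\qquad R_w=\rho_w(Y_t-\mu_\infty)-\bar\rho_w(\bar Y_t-\mu_\infty).
$$
The first term in brackets has conditional second moment at most $\delta_t^2/e_t$, because $\mathbb E'(1-\rho_w)^2=1/e_t-1$.

A redraw moves from a treatment with $e_t>\bar e_t$ to one with $e_t<\bar e_t$. So $\rho_w\bar\rho_w$ is nonzero exactly when $w$ is assigned and kept, in which case $\bar Y_t=Y_t$. Let $m_w\lesssim1$ be the second moment of $\nu(X_t,w)$ about $\mu_\infty$. Expanding the square as in (1),
$$
\mathbb E'R_w^2=m_w\Big(\frac1{e_t}+\frac1{\bar e_t}-\frac{2\min(e_t,\bar e_t)}{e_t\bar e_t}\Big)
=m_w\Big|\frac1{e_t}-\frac1{\bar e_t}\Big|\lesssim\frac{\delta_t}{e_t}.
$$
The Cauchy–Schwarz inequality over the $2K$ terms now gives $\mathbb E'(\Gamma_t-\bar\Gamma_t)^2\lesssim(\delta_t+\delta_t^2)\,v_t(X_t)$.

Finally,
$$
D_{tj}-\bar D_{tj}=h_{tj}I_{tj}(\Gamma_t-\bar\Gamma_t)+(h_{tj}/\bar h_{tj}-1)\bar D_{tj}.
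$$
Using $h_{tj}^2\int_{B_j}v_t\,dP=1$ for the first term, and (9) and Lemma 1 for the second, we obtain
$$
\mathbb E\big[|D_t-\bar D_t|^2\mid\mathcal F_{t-1}\big]\lesssim\delta_t+\delta_t^2\to0\quad\text{almost surely}.
$$
By Lemma 1, the left side is also bounded by a constant. Bounded convergence completes the proof. ∎

### C.3 Step III: CLT of the studentized statistic

Put $u_j=c_T/S_j$ and $\bar u_j=c_T/\bar S_j$, where the nonrandom $c_T>0$ is chosen so that $|\bar u|=1$. By (7),
$$
\frac{\widehat Q-Q}{\widehat V^{1/2}}=\frac{\sum_tu^\top D_t}{\|u^\top\widehat D\|_T}. \tag{10}
$$
By (9), $|S_j/\bar S_j-1|\le\sum_t\bar h_{tj}\delta_t/\bar S_j$. This weighted average tends to zero almost surely, since $\delta_t\to0$ and $\bar S_j\to\infty$. Thus $|u-\bar u|\to0$ and $|u|\to1$ almost surely.

For each $T$, the variables $\xi_t=\bar u^\top\bar D_t$, $t\le T$, are independent with mean zero. Lemma 1 gives
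$$
s_T^2:=\sum_t\mathbb E\xi_t^2\ge C_0T,\qquad s_T^{-4}\sum_t\mathbb E\xi_t^4\lesssim T^{2\alpha-1}\to0. \tag{11}
$$
The second quantity also bounds the variance of $\|\xi\|_T^2/s_T^2$, whose mean is one. By Lyapunov's theorem and Chebyshev's inequality,
$$
\sum_t\xi_t/s_T\xrightarrow{d}\mathcal N(0,1),\qquad \|\xi\|_T/s_T\xrightarrow{p}1. \tag{12}
$$

It remains to compare (10) with (12). Since $\widehat D_{tj}-D_{tj}=h_{tj}(\theta_j-\hat\theta_j)$ and $h_{tj}\lesssim1$, equation (8) gives $\|\widehat D-D\|_T=o_p(\sqrt T)$. Apply (6) to $\bar D$ using Lemma 1, and to $D-\bar D$ using Lemma 2. This yields
$$
\Big|\sum_tu^\top D_t-\sum_t\xi_t\Big|
\le|u|\,\Big|\sum_t(D_t-\bar D_t)\Big|+|u-\bar u|\,\Big|\sum_t\bar D_t\Big|=o_p(\sqrt T)
$$
and
$$
\Big|\,\|u^\top\widehat D\|_T-\|\xi\|_T\Big|
\le|u|\,\|\widehat D-D\|_T+|u|\,\|D-\bar D\|_T+|u-\bar u|\,\|\bar D\|_T=o_p(\sqrt T).
$$
Both errors are $o_p(s_T)$ by (11). By (12) and Slutsky's theorem, the ratio (10) converges in distribution to $\mathcal N(0,1)$. This proves Theorems 1 and 2. ∎

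**Remark.** Theorem 2 holds for every $\alpha<1$. Indeed, (8) needs only $\alpha<1$, and the stronger restriction was used only in (11). In (5) we may instead use $\sum_w\pi^4/e_t^3\lesssim t^\alpha v_t^2$, as in Appendix D.2.1 of Zhan et al. (2021). When the $B_j$ are singletons, this gives $\mathbb E|\bar D_t|^4\lesssim t^\alpha$, so the bound in (11) becomes $T^{\alpha-1}$.

## Appendix D. Proof of Proposition 2

Let $\mathbb P(X_t\ge n)=\tau_n:=(1+\log n)^{-1/2}$. Take two treatments whose potential outcomes are uniform on $[0,2]$ and independent of the context. Set $\hat\mu_t\equiv1$ and $\pi(\cdot,1)\equiv1$, so that $Q=1$.

Let $\sigma(x)$ be the first period in which context $x$ appears. Given nonrandom $\lambda_t\in(0,1]$, set $e_t(x,1)=1/2$ for $t\le\sigma(x)$ and $e_t(x,1)=\lambda_t^2/2$ for $t>\sigma(x)$. This rule depends only on $H_{t-1}$.

Multiply all weights by $\sqrt2$, which changes neither estimate. Then $h_t(x)$ equals $1$ for $t\le\sigma(x)$ and $\lambda_t$ afterward. Hence $S(x)=G(\sigma(x)\wedge T)$, where
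$$
G(k)=k+\sum_{k<t\le T}\lambda_t
$$
is nondecreasing in $k$. The function $b_t(x)=h_t(x)/G(\sigma(x)\wedge t)$ is determined by $H_{t-1}$. Since $\sigma(X_t)\le t$, we can write
$$
\widehat Q_T^C=\sum_tb_t(X_t)\Gamma_t=\int\sum_tb_t\,dP+M_T .
$$
By Proposition 1, $M_T$ is a sum of martingale differences with $\mathbb EM_T^2\lesssim T/G(1)^2$.

Monotonicity of $G$ gives $\sum_tb_t(x)\ge1$ for every $x$. If $x$ is unseen before period $T$, this sum equals $\sum_t1/G(t)$. The sequence $\tau_n$ is convex, so $P(\{n\})$ is nonincreasing, and the unseen contexts have total probability at least $\tau_T$. Therefore
$$
\widehat Q_T^C-1\ge\tau_T\Big(\sum_t\frac1{G(t)}-1\Big)+M_T. \tag{13}
$$

**(i)** Take $\lambda_t=t^{-1/5}$, so that the assumptions hold with $\alpha=2/5$. Then $T^{4/5}\le G(t)\le t+2T^{4/5}$. It follows that $M_T\xrightarrow{p}0$ and $\sum_t1/G(t)\ge\frac15\log T-\log3$. The right side of (13) tends to infinity in probability.

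**(ii)** Take $\lambda_t=1-\epsilon_t$ with $\epsilon_t=t^{-1/4}/2$. Then $e_t\ge1/8$, and $e_t\to1/2$ uniformly over contexts, treatments and histories. So the assumptions and (4) hold.

Here $T/2\le G(t)\le T-(T-t)\epsilon_T$. The lower bound gives $M_T=O_p(T^{-1/2})$. The upper bound gives $1/G(t)\ge1/T+(T-t)\epsilon_T/T^2$, so $\sum_t1/G(t)\ge1+\epsilon_T/4$ for $T\ge2$. By (13),
$$
\sqrt T\,(\widehat Q_T^C-1)\ge\tau_TT^{1/4}/8+\sqrt T\,M_T\xrightarrow{p}\infty .
$$
Finally, $|\Gamma_t|\le9$ and $h_t(x)/S(x)\le2/T$, so $\widehat V_T^C\lesssim1/T$. The studentized statistic therefore tends to infinity in probability. ∎
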